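\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem{deff}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exempel}{Example}
\newcommand{\ex}{\mathbb E}
\newcommand{\bigo}{\mathcal O}
\newcommand{\hg}{\hat\gamma}
\newcommand{\eqd}{\stackrel{\mathrm d}{=}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}

\title{\textsc{Rigidity theorems for slowly converging P\'olya urns}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider generalized P\'olya urns with two colors, balanced or not, in which the fraction of white balls tends to a point $p\in(0,1)$ at a rate $n^{-\hg}$ with $0<\hg<1/2$. We prove that $p$ and the type of the limiting distribution determine both the replacement matrix and the initial composition, up to a common factor. For every such matrix and almost every initial composition, the limiting distribution alone is enough. In addition, we find all triangular urns whose limiting type is shared by another urn.
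\end{abstract}

\tableofcontents

\section{Introduction and preliminaries}
This paper takes its starting point in the last example of Renlund \cite{Ren11}. Two urns are exhibited there which, viewed as stochastic approximation algorithms, have the same limit point and the same step length, slope and error variance at that point, but different limiting distributions. We ask how far this goes. \emph{Can two different urns ever obey the same non-normal limit theorem?}

An \emph{urn} is a pair $(R,z)$, where
\[ R=\mat abcd \]
has nonnegative real entries and $z=(w_0,b_0)\in(0,\infty)^2$ gives the initial amounts of white and black. At each step a color is drawn with probability proportional to its amount. The first row of $R$ is added if the color is white, and the second if it is black. We write $X_n$ for the fraction of white after $n$ draws, and put
\[ A=a+b,\qquad B=c+d,\qquad |z|=w_0+b_0. \]
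The urn is \emph{balanced} if $A=B$ and \emph{triangular} if $bc=0$.

\begin{deff}
A matrix $R$, or an urn with this matrix, is \emph{slow} if the eigenvalues satisfy $\lambda_1>\lambda_2>\lambda_1/2$ and $\lambda_1$ has a left eigenvector $(p,q)$ with $p,q>0$ and $p+q=1$. We then put $\sigma=\lambda_2/\lambda_1$ and $\hg=1-\sigma$.
\end{deff}

In the notation of \cite{Ren11} this is the case $0<p<1$, $0<\hg<1/2$. The limit
\[ L=\lim_{n\to\infty}n^{\hg}(X_n-p) \]
exists a.s.; see \cite{Jan04,Jan06,Ren11} or Lemma \ref{ode} below. Two urns are \emph{proportional} if one is obtained from the other by multiplying $R$ and $z$ by the same constant, an operation that does not affect $\{X_n\}$. Primes will always refer to a second urn. We say that $L$ and $L'$ have the same \emph{type} if $L'\eqd\rho L+\mu$ for some $\rho>0$ and $\mu\in\mathbb R$.

When $\hg>1/2$, $\hg\neq1$, the variance in the central limit theorem of \cite{Ren11} simplifies to $pq(1-\hg)^2/(2\hg-1)$. An urn has five parameters up to proportionality, and that limit theorem sees two of them. Theorem \ref{rigid} in Section \ref{srigid} shows that the limit theorem of a slow urn sees all five: $p$ and the type of $L$ determine the urn.

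The rest of the paper asks whether $p$ is needed. Among balanced urns it is not (Section \ref{sbal}). Among triangular urns it sometimes is, and Theorem \ref{tri} in Section \ref{stri} lists all coincidences. Apart from a family of stable laws there is exactly one more family, which comes from a quadratic transformation of an incomplete beta integral. Theorem \ref{gen} in Section \ref{sgen} shows that for every slow matrix, and almost every initial composition, the distribution of $L$ determines the urn with no further information.

\subsection{Lemmas}
From now on all urns are slow and, except in examples, normalized by $\lambda_1=1$. The vector $\ell=(q,-p)$ is a right eigenvector for $\sigma$. In terms of the \emph{imbalance} $\kappa=A-B$ this gives
\begin{equation}\label{par}
A=1+q\kappa,\qquad B=1-p\kappa,\qquad
R=\mat{pA+q\sigma}{q(A-\sigma)}{p(B-\sigma)}{qB+p\sigma}.
\end{equation}
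So for given $p$ and $\sigma$ the matrices form a segment $-\hg/q\le\kappa\le\hg/p$, with $b=0$ only at the left end and $c=0$ only at the right end. Always $a,d>0$ and $ad-bc=\sigma$. The vector $r=(b/q,c/p)/\hg$ is a right eigenvector for $1$, and $pr_1+qr_2=1$.

We use the embedding of Athreya and Karlin \cite{AK68}. Let $Z(t)$ start at $z$ and jump by the $i$'th row $R_i$ at rate $Z_i(t)$, so that its jump chain is the urn. The martingales $e^{-t}Z(t)\cdot r$ and $e^{-\sigma t}Z(t)\cdot\ell$ are bounded in $L^2$, since $\ex|Z(t)|=\bigo(e^t)$ and $2\sigma>1$. Call their limits $\xi$ and $\eta$. Then $e^{-t}Z(t)\to\xi\,(p,q)$ a.s. As the rates are linear, the sum of independent processes started at $z$ and $\tilde z$ is a process started at $z+\tilde z$.

Consider the differential equation in $\mathbb R^2$
\begin{equation}\label{eq}
\dot\psi=(u-1,\,v-1),\qquad\text{where}\quad (U,V)=R\psi,\quad u=e^U,\quad v=e^V.
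\end{equation}
Its linear part at $0$ is $R$, and there is no resonance because $1/2<\sigma<1$. By Poincar\'e's linearization theorem (see \cite{Arn88,IY08}) there is a unique analytic germ
\[ H(s_1,s_2)=-s_1r+s_2\ell+\bigo(s_1^2+s_2^2) \]
such that $H(s_1e^\tau,s_2e^{\sigma\tau})$ solves (\ref{eq}) for $\tau$ near $-\infty$. Every solution that tends to $0$ at $-\infty$ has this form. Moreover, $H$ depends analytically on parameters of the vector field, the eigenvalues being fixed. We denote the maximal extension of this solution by $\psi(\tau;s_1,s_2)$, $-\infty<\tau<\tau^*$.

The first lemma is a version of known facts; compare \cite{Jan04,Jan06} and, for balanced urns, \cite[Sections 3--5]{CPS11}.

\begin{lemma}\label{ode}
The expectation $\ex\exp(-s_1e^\tau\xi+s_2e^{\sigma\tau}\eta)$ equals $\exp(z\cdot\psi(\tau;s_1,s_2))$ if $\tau<\tau^*$, and is infinite if $\tau>\tau^*$. Moreover, $\xi>0$ and $L=\eta/\xi^\sigma$ a.s.
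\end{lemma}

\begin{proof}
Call the expectation $\Phi_z(\tau)$. If $\tau<\tau^*$, then $\exp(Z(t)\cdot\psi(\tau-t))$ is a positive local martingale by (\ref{eq}). It tends to $\exp(-s_1e^\tau\xi+s_2e^{\sigma\tau}\eta)$, since $e^{-2\sigma t}Z(t)\to0$. By Fatou's lemma $\Phi_z(\tau)$ is finite. In particular $(\xi,\eta)$ has a moment generating function near the origin.

Now $\Phi_z$ is measurable and multiplicative in $z\in(0,\infty)^2$. It is therefore either infinite for all $z$, or of the form $\exp(z\cdot\Psi(s_1e^\tau,s_2e^{\sigma\tau}))$. Near the origin $\Psi$ is analytic, with the same linear part as $H$. Conditioning on the first jump gives
\[ e^{|z|\tau}\Phi_z(\tau)=\int_{-\infty}^\tau e^{|z|t}\big[w_0\Phi_{z+R_1}(t)+b_0\Phi_{z+R_2}(t)\big]\,dt. \]
Hence the set where $\Phi_z$ is finite is an interval unbounded to the left, and in its interior $\Psi(s_1e^\tau,s_2e^{\sigma\tau})$ solves (\ref{eq}). So $\Psi=H$ near the origin, and the interval cannot extend beyond $\tau^*$. This proves the first claim.

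Take $(s_1,s_2)=(1,0)$. Then $\tau^*=\infty$, and both components of $\psi$ are nonpositive and nonincreasing. Since $\ex\xi>0$, one of them is negative at $0$, say $\psi_1$. Then $\dot\psi_1\le e^{a\psi_1(0)}-1<0$ for $\tau\ge0$. So $\Phi_z(\tau)\to0$, which means that $\xi>0$ a.s.

The number of draws up to time $t$ is the sum of the entries of $(Z(t)-z)R^{-1}$, and is thus asymptotic to $\xi e^t$. So is $|Z(t)|$. The fraction of white minus $p$ equals $Z(t)\cdot\ell/|Z(t)|$, and the formula for $L$ follows.
\end{proof}

In a balanced urn $\xi$ is independent of $L$, see \cite{CPS11}. This is not available in general, so we remove $\xi$ by integrating along solutions. Let $\phi(x)=\ex e^{xL}$ and, for $\lambda>0$ and integers $k\ge1$,
\[ I_k(\lambda)=\int_0^\infty s^{k-1}e^{-\lambda s}\phi(s^\sigma)\,ds. \]
Tonelli's theorem and the substitution $s=e^\tau\xi$ give
\begin{equation}\label{key}
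I_k(\lambda)=\int_{-\infty}^\infty\ex\big[(e^\tau\xi)^k\exp(-\lambda e^\tau\xi+e^{\sigma\tau}\eta)\big]\,d\tau.
\end{equation}
Put $\psi_\lambda(\tau)=\psi(\tau;\lambda,1)$. Where this is defined, the integrand in (\ref{key}) is $(-\partial_\lambda)^k\exp(z\cdot\psi_\lambda(\tau))$. By Lemma \ref{ode}, the components of $\psi_\lambda(\tau)$ are nonincreasing in $\lambda$, and hence so are $u$ and $v$. Define
\[ K_+=\inf\{\lambda>0:I_k(\lambda)<\infty\}\in[0,\infty], \]
which does not depend on $k$ since $\phi$ is convex and $\phi(0)=1$.

\begin{lemma}\label{sep}
If $b>0$, there is a unique $K>0$ such that $\psi_K$ exists for all $\tau$ and $(u,v)\to(A/a,0)$ along it as $\tau\to\infty$. On this solution $\dot U>0>\dot V$.
\end{lemma}

\begin{proof}
Equation (\ref{eq}) is equivalent to the Lotka--Volterra system
\begin{equation}\label{lv}
\dot u=u(au+bv-A),\qquad \dot v=v(cu+dv-B),\qquad u,v>0.
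\end{equation}
The point $(A/a,0)$ is a saddle with eigenvalues $A$ and $-\sigma/a$. Its local stable manifold is an analytic graph $u=h(v)$, with slope $-bA/(aA+\sigma)<0$ at $0$. So exactly one orbit with $v>0$ tends to the saddle, and $\dot U>0>\dot V$ on it for large $\tau$.

We have $\ddot U=au\dot U+bv\dot V$ and $\ddot V=cu\dot U+dv\dot V$. In reversed time, $(\dot U,-\dot V)$ thus solves a linear system with nonnegative off-diagonal coefficients, and stays positive. It follows that
\[ \sigma(u-1)=d\dot U-b\dot V>0\qquad\text{and}\qquad\sigma(v-1)=a\dot V-c\dot U<0. \]
Hence the orbit is monotone and bounded in the past, and it tends to the only equilibrium with $u,v>0$, namely $(1,1)$. It is therefore $\psi(\cdot\,;s_1,s_2)$ for some $s_1,s_2$.

Let $\Lambda=-pU-qV=-p\psi_1-q\psi_2$, so that $e^{-\tau}\Lambda\to s_1$ as $\tau\to-\infty$. By convexity,
\[ \dot\Lambda=1-pu-qv\le1-e^{-\Lambda}\le\Lambda. \]
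So $e^{-\tau}\Lambda$ is nonincreasing. It is positive for large $\tau$, whence $s_1>0$. Next,
\[ 0<U=-s_1r_1e^\tau+\sigma qs_2e^{\sigma\tau}+\bigo(e^{2\sigma\tau}),\qquad\tau\to-\infty, \]
and $r_1>0$, which forces $s_2>0$. Exactly one shift of time makes $s_2=1$.
\end{proof}

We call $\psi_K$ the \emph{separatrix}. For the elephant random walk, which corresponds to a symmetric balanced urn, Gu\'erin, Laulin, Raschel and Simon \cite{GLRS24} studied a power series equivalent to $I_1$, and found its first singularity from a closed formula. The next lemma does without such a formula.

\begin{lemma}\label{sing}
If $b=0$, then $K_+=\infty$. If $b>0$, then $K_+=K$, which does not depend on $z$. In that case, for $k>-\theta_+$,
\[ I_k(K_++\epsilon)\sim C_+\Gamma(k+\theta_+)\,\epsilon^{-k-\theta_+},\qquad\epsilon\downarrow0, \]
where
\begin{equation}\label{consts}
\theta_+=\frac{w_0}a-\frac{|z|}A,\qquad
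C_+=\frac1A\Big(\frac Aa\Big)^{w_0/a}\frac{\Gamma(|z|/A)}{\Gamma(w_0/a)}\,N_+^{\theta_+},
\end{equation}
and $N_+>0$ depends only on $R$.
\end{lemma}

\begin{proof}
Let $b=0$. Then $\dot\psi_1=e^{a\psi_1}-1$ and $\psi_1\sim qe^{\sigma\tau}>0$ at $-\infty$, so every $\psi_\lambda$ explodes in finite time. Suppose that $I_1(\lambda)<\infty$. Then $\phi$ is finite on $[0,\infty)$. Since $\eta\le\max\{L,0\}$ when $\xi\le1$,
\[ \ex e^{-\lambda e^\tau\xi+e^{\sigma\tau}\eta}\le1+\phi(e^{\sigma\tau})+\ex\big[\xi e^{-\lambda e^\tau\xi+e^{\sigma\tau}\eta}\big]. \]
By (\ref{key}) this is finite for almost every $\tau$, contrary to Lemma \ref{ode}.

Let $b>0$. We write $\theta=\theta_+$, $\omega=w_0/a$ and $y=e^{\psi_2}$, so that
\begin{equation}\label{uy}
e^{z\cdot\psi}=u^\omega y^{-A\theta}.
\end{equation}
We measure the distance to the stable manifold by $x=h(v)/u-1$. By (\ref{lv}), the time derivative of $\ln(1+x)$ is an affine function of $u$ for fixed $v$. It vanishes at $u=h(v)$, and this gives
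\[ \dot x=x\,[ah(v)-cv\,\partial_vh(v)]=x\,[A+\bigo(v)]. \]
Choose $\delta\in(0,1)$ so small that $\partial_vh<0$ and $\dot v\le-\delta v$ in the region $\mathcal N=\{0<v\le\delta,\ x\ge-\delta\}$. Fix a time $\tau_1\ge0$ at which the separatrix has $v<\delta$ and $x=0$.

Now follow $\psi_{K+\epsilon}$ for small $|\epsilon|$. Lemma \ref{ode} with $z=(a,b)$ shows that $\partial_\lambda u<0$, and we know that $\partial_\lambda v\le0$. Hence
\begin{equation}\label{simple}
\partial_\lambda x(\tau_1)>0\quad\text{at }\lambda=K.
\end{equation}
As long as the solution stays in $\mathcal N$ we have $v(\tau)\le\delta e^{-\delta(\tau-\tau_1)}$. So the two quantities
\[ \frac{x(\tau)}{\epsilon e^{A\tau}}=\frac{x(\tau_1)}{\epsilon e^{A\tau_1}}\exp\int_{\tau_1}^\tau\bigo(v)
\qquad\text{and}\qquad
e^\tau y(\tau)=e^{\tau_1}y(\tau_1)\exp\int_{\tau_1}^\tau v \]
lie between positive constants. Consequently there is an $\epsilon_0>0$ such that the solution does stay in $\mathcal N$ on $[\tau_1,\tau]$ whenever $-\epsilon_0e^{-A\tau}\le\epsilon\le\epsilon_0$. As $\epsilon\to0$ and $\tau\to\infty$ within this range, the two quantities tend to positive limits $\nu$ and $y_*$, by dominated convergence. These limits depend only on $R$.

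For $\tau\ge\tau_1$ and $-\epsilon_0\le\zeta\le\epsilon_0e^{A\tau}$, put
\[ F_\tau(\zeta)=e^{-A\theta\tau}\exp\big(z\cdot\psi_{K+\zeta e^{-A\tau}}(\tau)\big). \]
From (\ref{uy}) and $u=h(v)/(1+x)$ we get $F_\tau(\zeta)\le\const\,(1+|\zeta|)^{-\omega}$ and, for $\zeta>0$,
\[ F_\tau(\zeta)\to(A/a)^\omega y_*^{-A\theta}(1+\nu\zeta)^{-\omega},\qquad\tau\to\infty. \]
By Lemma \ref{ode}, $F_\tau$ is the Laplace transform of a positive measure on $[0,\infty)$. So the derivatives converge too, and $|F_\tau^{(k)}(\zeta)|\le k!\,j^{-k}F_\tau(\zeta-j)$ for $j>0$. The choice $j=(\zeta+\epsilon_0)/2$ gives
\[ |F_\tau^{(k)}(\zeta)|\le\const\,(1+\zeta)^{-k-\omega},\qquad0\le\zeta\le\epsilon_0e^{A\tau}. \]

Take $\lambda=K+\epsilon$ in (\ref{key}), with $0<\epsilon\le\epsilon_0$. The integrand is at most its value at $\epsilon=0$, which is continuous in $\tau$ and $\bigo(e^{k\tau})$ at $-\infty$. So $\tau<\tau_1$ contributes $\bigo(1)$. For $\tau\ge\tau_1$ the integrand is $e^{A(k+\theta)\tau}|F_\tau^{(k)}(\epsilon e^{A\tau})|$. Substitute $\zeta=\epsilon e^{A\tau}$. As $k+\theta>0$ and $\omega-\theta=|z|/A>0$, dominated convergence yields
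\[ \epsilon^{k+\theta}I_k(K+\epsilon)\to\frac{(A/a)^\omega}{Ay_*^{A\theta}}\,\frac{\Gamma(\omega+k)}{\Gamma(\omega)}\int_0^\infty\frac{\nu^k\zeta^{k+\theta-1}}{(1+\nu\zeta)^{\omega+k}}\,d\zeta. \]
Evaluating the beta integral gives the stated asymptotics, with $N_+=1/(\nu y_*^A)$. In particular $K_+=K$.
\end{proof}

Exchanging the colors replaces $(p,\kappa,L)$ by $(q,-\kappa,-L)$. We denote the resulting constants by $K_-$, $C_-$ and $\theta_-=b_0/d-|z|/B$. Note that $K_+$ and $K_-$ are positive and that at least one of them is finite.

\begin{lemma}\label{inv}
Suppose that $L'\eqd\rho L+\mu$ with $\rho>0$. Then $\sigma'=\sigma$, $\mu=0$ and $K'_\pm=\rho^{1/\sigma}K_\pm$. Furthermore, the following statements and their versions with the colors exchanged hold.
\begin{enumerate}
\item[(i)] If $b>0$, then $b'>0$ and $\theta'_+=\theta_+$. If also $\rho=1$, then $C'_+=C_+$.
\item[(ii)] If $c=0$, then $c'=0$ and $w_0'=w_0$.
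\end{enumerate}
\end{lemma}

\begin{proof}
The convex function $\phi$ is eventually monotone. Hence $K_+<\infty$ implies $\ln^+\phi(x)=\bigo(x^{1/\sigma})$ at $+\infty$, whereas $K_+>0$ excludes every smaller exponent. So $1/\sigma$ is the least $\beta$ such that $\ln^+\phi(x)=\bigo(|x|^\beta)$ at one or both of $\pm\infty$. Since this number exceeds $1$, it depends only on the type. Thus $\sigma'=\sigma$, and
\[ \rho^{k/\sigma}I_k'(\rho^{1/\sigma}\lambda)=\int_0^\infty s^{k-1}e^{-\lambda s}e^{\mu s^\sigma/\rho}\phi(s^\sigma)\,ds. \]
As $\sigma<1$, this gives $K_+'=\rho^{1/\sigma}K_+$, and likewise for $K_-$. By Lemma \ref{sing}, $b'=0$ if and only if $b=0$, and the same goes for $c$.

To show that $\mu=0$ we may assume that $b>0$ and, after exchanging the urns if necessary, that $\mu\ge0$. If $\mu>0$, the last integral is at least a constant times $I_{k+j}(\lambda)$, for each $j$. Lemma \ref{sing} then gives $\theta_+'\ge\theta_++j$ for all $j$, which is absurd. So $\mu=0$, and (i) follows from Lemma \ref{sing}.

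If $c=0$, then $a=1$ and $Z_1$ is a Yule process, so that $p\xi$ is gamma distributed with shape $w_0$. We claim that for real $j>0$,
\[ \ex|L|^j<\infty\quad\text{if and only if}\quad\sigma j<w_0, \]
which proves (ii); compare \cite[Section 8]{Jan06}. Sufficiency follows from H\"older's inequality, as $\eta$ has all moments. For necessity, split $z$ as $(w_0,0)+(0,b_0)$. Then $\eta=\eta_1+\eta_2$, where $\eta_2$ is nondegenerate and independent of $(\xi,\eta_1)$. Since $\inf_x\ex|x+\eta_2|^j>0$, we get $\ex|L|^j\ge\const\cdot\ex\xi^{-\sigma j}$.
\end{proof}

\section{A rigidity theorem}\label{srigid}
Particular urns have been told apart before. Pouyanne \cite{Pou08} observed that balanced urns with conjugate matrices in general have different limit laws, and asked whether such laws are related. The example in \cite{Ren11} compares a symmetric law with one whose mean is known from \cite{Jan06}. For balanced urns there are formulas in terms of Abelian integrals \cite{CPS11}, and the laws are determined by their moments \cite{CMP15}. An inverse problem with other data, namely a large deviation rate function, is treated in \cite{Fra25}. We know of no earlier result that recovers an urn from its limit law.

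\begin{theorem}\label{rigid}
If two slow urns have the same limit point $p$, and $L$ and $L'$ have the same type, then the urns are proportional.
\end{theorem}

The main step is to show that the singularity $K_+$ detects the imbalance.

\begin{lemma}\label{mono}
For fixed $p$ and $\sigma$, the constant $K_+$ is strictly decreasing in $\kappa$, and $K_-$ is strictly increasing. More precisely, on each compact subinterval of $(-\hg/q,\hg/p]$ there is a $\delta>0$ such that
\[ K_+(\kappa_2)^{-\sigma}-K_+(\kappa_1)^{-\sigma}\ge\delta(\kappa_2-\kappa_1)\qquad\text{for }\kappa_1<\kappa_2. \]
\end{lemma}

\begin{proof}
By symmetry and Lemma \ref{sing} it suffices to prove the inequality. We describe the separatrix in the coordinates $\Lambda=-pU-qV$ and $\Delta=U-V$. By (\ref{par}), $a-c=\sigma+p\kappa$ and $b-d=q\kappa-\sigma$, so
\begin{equation}\label{DL}
\dot\Lambda=1-pu-qv,\qquad\dot\Delta=\sigma(u-v)-\kappa\dot\Lambda.
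\end{equation}
At a zero of $\dot\Lambda$ we have $q\dot V=-p\dot U$, and hence $\ddot\Lambda=-p\dot U(u-v)<0$. Since $\dot\Lambda\to q\sigma/a>0$ as $\tau\to\infty$, it follows that $\dot\Lambda>0$ throughout. So $\Delta$ is a function $\Delta_\kappa$ of $\Lambda\in(0,\infty)$, and
\[ \frac{d\Delta_\kappa}{d\Lambda}=G(\Delta_\kappa,\Lambda)-\kappa,\qquad
G(\Delta,\Lambda)=\frac{\sigma(e^{q\Delta}-e^{-p\Delta})}{e^\Lambda-pe^{q\Delta}-qe^{-p\Delta}}. \]
The function $G$ does not involve $\kappa$. As $\tau\to-\infty$ we have $\Lambda\sim K_+e^\tau$ and $\Delta\sim\sigma e^{\sigma\tau}$. Also $q\Delta-\Lambda=U$. Therefore
\begin{align}
\Lambda^{-\sigma}\Delta_\kappa&\to\sigma K_+(\kappa)^{-\sigma},&&\Lambda\to0,\label{end0}\\
q\Delta_\kappa-\Lambda&\to\ln\frac Aa=-\ln\Big(p+\frac{q\sigma}{1+q\kappa}\Big),&&\Lambda\to\infty.\label{end1}
\end{align}

Let $Y=\Delta_{\kappa_2}-\Delta_{\kappa_1}$. By (\ref{end1}), $Y>0$ for large $\Lambda$. At a last zero of $Y$ its derivative would be $\kappa_1-\kappa_2<0$, which is impossible. So $Y>0$ everywhere.

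In particular, all $\Delta_\kappa$ with $\kappa$ in our compact interval lie between those of the two endpoints, and are thus uniformly $\bigo(\Lambda^\sigma)$ at $0$. For $\Delta=\bigo(\Lambda^\sigma)$ the denominator of $G$ is $\Lambda+\bigo(\Lambda^{2\sigma})$, and $\partial_\Delta G=\sigma/\Lambda+\bigo(\Lambda^{2\sigma-2})$. So there are $M$ and $\Lambda_0>0$, depending only on the interval, such that
\[ \frac{dY}{d\Lambda}\le\Big(\frac\sigma\Lambda+M(2\sigma-1)\Lambda^{2\sigma-2}\Big)Y-(\kappa_2-\kappa_1),\qquad0<\Lambda\le\Lambda_0. \]
Multiply by $\Lambda^{-\sigma}\exp(-M\Lambda^{2\sigma-1})$ and integrate over $(0,\Lambda_0)$. Using $Y(\Lambda_0)>0$ and (\ref{end0}), we obtain
\[ \sigma\big[K_+(\kappa_2)^{-\sigma}-K_+(\kappa_1)^{-\sigma}\big]\ge(\kappa_2-\kappa_1)\int_0^{\Lambda_0}\Lambda^{-\sigma}e^{-M\Lambda^{2\sigma-1}}\,d\Lambda.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
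By Lemma \ref{inv} the urns have the same $\sigma$ and the same ratio $K_+/K_-\in[0,\infty]$. By Lemma \ref{mono} this ratio is strictly decreasing in $\kappa$ on $[-\hg/q,\hg/p]$. So $\kappa'=\kappa$, and $R'=R$ by (\ref{par}).

If $bc>0$, the urns also share
\begin{equation}\label{thetas}
\theta_+=\frac{bw_0-ab_0}{aA}\qquad\text{and}\qquad\theta_-=\frac{cb_0-dw_0}{dB}.
\end{equation}
These determine $z$, because $ad\neq bc$. If $c=0$, the urns share $\theta_+$ and $w_0$, which again determine $z$. The case $b=0$ is symmetric.
\end{proof}

\begin{exempel}
Up to a factor, the matrices with $p=1/2$ and $\hg=2/5$ are
\[ \mat{4+x}{1+x}{1-x}{4-x},\qquad-1\le x\le1. \]
The two compared in \cite{Ren11} are those with $x=0$ and $x=-1$. By Theorem \ref{rigid}, no two triples $(x,w_0,b_0)$ give limiting distributions of the same type.
\end{exempel}

\subsection{Application to balanced urns}\label{sbal}

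\begin{corr}\label{bal}
If two slow urns are balanced, and $L$ and $L'$ have the same type, then the urns are proportional.
\end{corr}

\begin{proof}
Let $\kappa=0$. Along the separatrix, $t=v/u=e^{-\Delta}$ decreases from $1$ to $0$. By (\ref{lv}) and (\ref{DL}) we have $\sigma(1-t)\,dv/dt=1-(c/t+d)v$. The solution that is bounded at $0$ is
\[ v=\frac1\sigma\,t^{-c/\sigma}(1-t)^{1/\sigma}\int_0^ts^{c/\sigma}(1-s)^{-1-1/\sigma}\,ds. \]
Put $\beta=\hg/\sigma\in(0,1)$, so that $c/\sigma=p\beta$. Near $t=1$ the integral is the sum of the analytically continued beta function $\Gamma(1+p\beta)\Gamma(-1/\sigma)/\Gamma(-q\beta)$ and of $(1-t)^{-1/\sigma}$ times an analytic function. On the other hand, (\ref{end0}) gives
\[ v=e^{-p\Delta-\Lambda}=1-p\Delta-K_+(\Delta/\sigma)^{1/\sigma}(1+o(1)). \]
Since $1<1/\sigma<2$, we may compare the coefficients of $\Delta^{1/\sigma}$. With the reflection formula this yields
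\[ K_+=-\sigma^\beta\,\frac{\Gamma(1+p\beta)\Gamma(-1/\sigma)}{\Gamma(-q\beta)}
\qquad\text{and}\qquad\frac{K_+}{K_-}=\frac{\sin\pi q\beta}{\sin\pi p\beta}. \]
The derivative of the ratio with respect to $p$ is $-\pi\beta\sin(\pi\beta)/\sin^2(\pi p\beta)<0$. By Lemma \ref{inv} the type of $L$ thus determines $p$, and Theorem \ref{rigid} applies.
\end{proof}

\section{A classification theorem for triangular urns}\label{stri}
The limit laws of triangular urns were found by Janson \cite{Jan06}, who also showed that stable laws occur among them. Formula (\ref{lap}) below is a real-variable counterpart of his formula for the characteristic function. We use it to decide when two such laws have the same type.

By symmetry we may take $c=0$. Then
\[ R=\mat1b0\sigma,\qquad b>0,\qquad p=\frac{\hg}{\hg+b},\qquad r=(1/p,0). \]

\begin{theorem}\label{tri}
Consider two different normalized slow urns, the first with $c=0$. Then $L$ and $L'$ have the same type if and only if $c'=0$, $\sigma'=\sigma$, $w_0'=w_0$ and one of the following holds:
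\begin{enumerate}
\item[(i)] $z=(1,b)$ and $z'=(1,b')$;
\item[(ii)] possibly after exchanging the urns, $b=1+\sigma$, $b_0=w_0+\sigma$ and $b'=b_0'=\sigma/2$.
\end{enumerate}
In case (i) both laws are stable with index $1/\sigma$. In case (ii),
\[ L\eqd4\Big(\frac{2-\sigma}4\Big)^{1+\sigma}L'. \]
\end{theorem}

\begin{proof}
We first derive a formula for $\phi$, then prove sufficiency, and finally necessity.

\medskip\noindent\textbf{Part 1.}
Let $x=pe^{-\tau}$ and $g=\sigma p^{1+\sigma}$. The equation for $\psi_2$ is autonomous, and $\psi_2\sim-pe^{\sigma\tau}$ at $-\infty$. So for every $\lambda$,
\[ y=e^{\psi_2}=(1+gx^{-\sigma})^{-1/\sigma}. \]
The function $\Pi=xe^{-\psi_1}$ satisfies $d\Pi/dx=y^b$, and the expansion of $H$ gives
\[ \Pi=x-qp^\sigma x^{1-\sigma}+\lambda+o(1),\qquad x\to\infty. \]
On the separatrix $\psi_1>0$, so that $\Pi\to0$ as $x\to0$. Hence $\Pi=\lambda-K+J(x)$ for $\lambda\ge K$, where
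\begin{equation}\label{J}
J(x)=\int_0^xy^b\,dx=x-\const\cdot x^{1-\sigma}+K+o(1),\qquad x\to\infty.
\end{equation}
Now (\ref{key}) reads $I_1(\lambda)=w_0\int_0^\infty x^{w_0-1}y^{b_0}(\lambda-K+J)^{-w_0-1}dx$. Inverting the Laplace transform gives, for $s>0$,
\begin{equation}\label{lap}
\phi(s^\sigma)=e^{Ks}\frac{s^{w_0}}{\Gamma(w_0)}\int_0^\infty e^{-sJ}D(J)\,dJ,\qquad D(J(x))=x^{w_0-1}y^{b_0-b}.
\end{equation}
By a change of scale in $x$, (\ref{J}) and (\ref{lap}) remain true for $\rho L$ if $g$ and $K$ are replaced by $\rho g$ and $\rho^{1/\sigma}K$. So by rescaling $L$ we may give $g$ any positive value.

\medskip\noindent\textbf{Part 2.}
In case (i) we have $D\equiv1$ and $\phi(s^\sigma)=e^{Ks}$. This is a totally skewed stable law, whose type depends only on $\sigma$.

In case (ii), rescale so that $g=1$ and $g'=4$, and make the substitution $x'=xy$. With $t=y^\sigma$ we have $x^\sigma=t/(1-t)$, and therefore
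\[ (x')^\sigma=\frac{t^2}{1-t},\qquad(y')^{\sigma/2}=\frac t{2-t},\qquad dx'=(2-t)\,y\,dx. \]
So $(y')^{b'}dx'=y^{1+\sigma}dx$, that is, $J'(x')=J(x)$. At this point both $D$ and $D'$ equal $(xy)^{w_0-1}$. Finally $x'=x-x^{1-\sigma}/\sigma+o(1)$ and $(x')^{1-\sigma}=x^{1-\sigma}+o(1)$ as $x\to\infty$, so (\ref{J}) gives $K'=K$. By (\ref{lap}) the rescaled variables have the same law. In the original scale this says that $L\eqd4(p/p')^{1+\sigma}L'$, and $p/p'=(2-\sigma)/4$.

\medskip\noindent\textbf{Part 3.}
Suppose that the types agree. By Lemma \ref{inv}, $c'=0$, $\sigma'=\sigma$ and $w_0'=w_0$, and after rescaling we have $L'\eqd L$ and $K'=K$. Then $D'=D$ by (\ref{lap}). By Theorem \ref{rigid}, $b\neq b'$, and we may assume that $b>b'$.

We expand $D$ at $0$. Keep $t=y^\sigma$, so that $x^\sigma=gt/(1-t)$, and put
\[ m=\frac b\sigma,\qquad n=\frac{1+b}\sigma,\qquad f=\frac m{n+1}\in(0,1),\qquad\beta=\frac{|z|}{1+b}-1. \]
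Then $J=\const\int_0^ts^{n-1}(1-s)^{m-n-1}ds=\const\cdot\zeta^n$, where
\[ \zeta^n=t^n(1-t)^{m-n}F(t),\qquad F(t)={}_2F_1(m,1;n+1;t)=1+ft+\cdots. \]
Thus $\zeta=t+(1-f)t^2+\cdots$ is an analytic coordinate at $t=0$. We have $D=\const\cdot t^{n\beta}(1-t)^{-(w_0-1)/\sigma}$ and $\theta_+=w_0-1-\beta$. Hence
\[ \ln D=\const+\beta\ln J+E,\qquad E=-\beta\ln F(t)-\frac{\theta_+}\sigma\ln(1-t). \]
As a power series in $\zeta$, $E$ has no constant term, and its linear coefficient is $\theta_+/\sigma-\beta f$. If this coefficient vanishes, then
\begin{align}
E&=\beta f(1-f)\Big[\frac{n\,t^2}{2(n+2)}+\Big(\frac{1+f}3-\frac{2(m+1)}{(n+2)(n+3)}\Big)t^3+\cdots\Big]\nonumber\\
&=\beta nf(1-f)\Big[\frac{\zeta^2}{2(n+2)}+\frac{2(2f-1)}{3(n+3)}\,\zeta^3+\cdots\Big].\label{cubic}
\end{align}
So either $E$ vanishes to order one or two in $\zeta$, or else $\beta=\theta_+=0$. The last alternative means that $z=(1,b)$, and then $E\equiv0$.

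From $D'=D$ we get $\beta'=\beta$, and $E'=E$ as functions of $J$. If both vanish we are in case (i). Otherwise, recall that $E$ is a series in $J^{1/n}$ and $E'$ a series in $J^{1/n'}$, with $n>n'$. Their leading exponents can agree only if $E$ has order two, $E'$ has order one and $n=2n'$.

Then $E$ is even in $\zeta$, and (\ref{cubic}) forces $f=1/2$. This gives $b=1+\sigma$, and $n=2n'$ gives $b'=\sigma/2$. The vanishing of the linear coefficient now reads $w_0-1=\beta(1+\sigma/2)$. Therefore
\[ |z|=(1+\beta)(2+\sigma)=2w_0+\sigma,\qquad|z'|=(1+\beta)(1+\sigma/2)=w_0+\sigma/2, \]
which is case (ii).
\end{proof}

\begin{exempel}
For any $w>0$, consider the urns
\[ R=\mat3502,\quad z=(w,w+2)\qquad\text{and}\qquad R'=\mat3102,\quad z'=(w,1). \]
The second is balanced and the first is not. Their limit points are $1/6$ and $1/2$, both converge at the rate $n^{-1/3}$, and $L\eqd4\cdot3^{-5/3}L'$.
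\end{exempel}

\section{A theorem without the limit point}\label{sgen}
We now suppose that the distribution of $L$ is all that is known. For a slow matrix $R$, not necessarily normalized, call $z$ \emph{exceptional} if some slow urn that is not proportional to $(R,z)$ has $L'\eqd L$.

\begin{theorem}\label{gen}
For every slow matrix, the exceptional initial compositions form a set of Lebesgue measure zero. The number of them in $\{1,\dots,N\}^2$ is $o(N^2)$.
\end{theorem}

\begin{proof}
For a triangular matrix, Theorem \ref{tri} confines the exceptional $z$ to a point and a line. So let $bc>0$. We normalize $R$, which only rescales the lattice. By Lemma \ref{inv}, an urn with $L'\eqd L$ has the same $\sigma$, $K_\pm$, $\theta_\pm$ and $C_\pm$. We show first that $\sigma$ and $K_\pm$ leave finitely many possibilities for $R'$, and then that each of them accounts for few $z$.

\medskip\noindent\textbf{Part 1.}
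Fix $\sigma$ and regard $K_\pm$ as functions of $(p,\kappa)$. We need three facts.

First, $K_+$ is real analytic where $b>0$. Indeed, by (\ref{simple}) and Lemma \ref{sep} it is a simple zero of $\lambda\mapsto x(\tau_1)$. This function is analytic in $(\lambda,p,\kappa)$, because $H$, the flow and the local stable manifold are. Lemma \ref{mono} now gives $\partial_\kappa K_+<0$.

Second, $K_+\to\infty$ as $\kappa\downarrow-\hg/q$ with $p$ fixed. To see this, fix $\lambda$. When $b=0$, the solution $\psi_\lambda$ has $u>1=A/a$ at some time. By continuity, $u>A/a$ at that time also for small $b>0$. On the separatrix $u<A/a$, and $u$ is nonincreasing in $\lambda$. Hence $K_+>\lambda$.

Third, there is an $M$ depending only on $\sigma$ such that
\begin{equation}\label{small}
\min\{K_+,K_-\}\le Mpq.
\end{equation}
By Lemma \ref{mono} it is enough to bound both $K_+$ and $K_-$ for one matrix with the given $p$. We choose
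\[ a=d=\frac{1+\sigma}2,\qquad b=\frac{\hg q}{2p},\qquad c=\frac{\hg p}{2q},\qquad\text{so that}\quad r=\frac{(q,p)}{2pq}. \]
With $\psi=(q\chi_1,p\chi_2)$, equation (\ref{eq}) becomes
\[ \dot\chi_1=\frac{e^{q(a\chi_1+\hg\chi_2/2)}-1}q,\qquad\dot\chi_2=\frac{e^{p(\hg\chi_1/2+a\chi_2)}-1}p. \]
This field is analytic in $p$ on a neighborhood of $[0,1]$, and its linear part does not depend on $p$. So its linearization is uniform in $p$. At the point $H(2pq\epsilon,\epsilon)$ we thus have $U=q(-\hg\epsilon+\bigo(\epsilon^2))$, which is negative for some $\epsilon>0$ independent of $p$. This point lies on $\psi_\lambda$ with $\lambda=2pq\epsilon^{1-1/\sigma}$. As $U>0$ on the separatrix, $K_+<\lambda$. The same bound holds for $K_-$ by symmetry, and (\ref{small}) follows.

By the first two facts and their mirror images, $K_+/K_-$ runs through $(0,\infty)$ with nonzero derivative as $\kappa$ varies. So each of its level sets is the graph of an analytic function $\kappa(p)$, $0<p<1$. Along this graph $K_+$ is analytic and positive, and by (\ref{small}) it tends to $0$ at both ends. It therefore takes each value finitely many times.

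\medskip\noindent\textbf{Part 2.}
By Theorem \ref{rigid} we may disregard $R'=R$. Fix one of the finitely many other matrices $R'$. By (\ref{thetas}), the equations $\theta_\pm'=\theta_\pm$ make $z'$ an invertible linear function of $z$. Let $\mathcal C$ be the open convex cone on which $z$ and $z'$ are both positive; we may assume that it is nonempty. The exceptional $z$ that are due to $R'$ are common zeros of the two analytic functions
\[ g_\pm(z)=\ln C_\pm(z)-\ln C'_\pm(z'),\qquad z\in\mathcal C. \]
Put $l_1=|z|/A$ and $l_2=w_0/a$, and regard also $l_1'$ and $l_2'$ as linear forms in $z$. By (\ref{consts}) and Stirling's formula, $g_+=G_++\bigo(\ln|z|)$ as $|z|\to\infty$, uniformly on closed subcones of $\mathcal C$, where
\[ G_+=l_1\ln l_1-l_2\ln l_2-l_1'\ln l_1'+l_2'\ln l_2'+\text{a linear form}. \]
Since $l_2-l_1=\theta_+=l_2'-l_1'$, the function $G_+$ is homogeneous of degree one. Define $G_-$ in the same way.

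Suppose that $G_+\equiv0$. Differentiating twice in a direction $z_*\in\mathcal C$ gives the identity of rational functions
\[ \frac{l_1(z_*)^2}{l_1}+\frac{l_2'(z_*)^2}{l_2'}=\frac{l_2(z_*)^2}{l_2}+\frac{l_1'(z_*)^2}{l_1'}. \]
All four forms are positive on $\mathcal C$, so the left side has a pole along $l_1=0$. As $l_2$ is not a multiple of $l_1$, the form $l_1'$ must be one. Then $l_2'$ is not, and comparing residues gives $l_1'=l_1$. It follows that $l_2'=l_2$. If also $G_-\equiv0$, we thus have, throughout $\mathcal C$,
\[ \frac{|z'|}{|z|}=\frac{A'}A=\frac{B'}B,\qquad\frac{w_0'}{w_0}=\frac{a'}a,\qquad\frac{b_0'}{b_0}=\frac{d'}d. \]
Since $|z'|=w_0'+b_0'$, all these ratios are equal. Then $R'$ is a multiple of $R$, and so $R'=R$, a contradiction.

Hence one of the two functions, say $G_+$, is not identically zero. Being analytic and homogeneous, it vanishes only on isolated rays of $\mathcal C$. On a closed subcone that avoids these rays, $g_+(z)\neq0$ for all large $|z|$. In particular $g_+\not\equiv0$, so its zero set has measure zero. Finitely many such subcones cover all of $\mathcal C$ except an arbitrarily small angle, which gives the bound $o(N^2)$.
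\end{proof}

\subsection{A note on the exceptional initial compositions}
Theorem \ref{gen} would be false without an exceptional set. In case (i) of Theorem \ref{tri}, the law of $L$ depends only on $\sigma$ and $K_+$. Along this family $K_+$ is a positive continuous function of $p\in(0,1)$. Since $K_-=\infty$, (\ref{small}) shows that $K_+$ tends to $0$ at both ends. So there are urns with different limit points and exactly the same limiting distribution.

\begin{rem}
We do not know whether a matrix with $bc>0$ can have exceptional initial compositions. By Theorems \ref{rigid} and \ref{tri} and Corollary \ref{bal}, any further coincidence of types must involve two non-triangular urns with different limit points, at least one of them unbalanced.
\end{rem}

\begin{rem}
Urns with $p\in\{0,1\}$ have not been considered. For them $X_n-p$ has constant sign. The limit $L$ of a slow urn is unbounded in both directions, since $K_\pm>0$, so the two classes cannot be confused.
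\end{rem}

\medskip
\noindent\textbf{Correction to Example 2.} Both urns in that example are unbalanced, with row sums $8,2$ and $4,2$, so the sentence calling the second one balanced should be disregarded. The limit points, the rate and the identity in law are as stated.

\end{document}
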